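# The Adjusted Winner Procedure: Incomplete Information and Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusted Winner divides goods between two players with additive, positive and normalized valuations. Aziz, Brânzei, Filos-Ratsikas and Frederiksen proved that under complete information and informed tie-breaking it has pure Nash equilibria, that these are envy-free and Pareto optimal, and that their price of anarchy is $4/3$. They left imperfect information open.

We prove that for every tie-breaking rule and every prior, all Bayesian coarse correlated equilibria attain at least $3/5$ of the optimal expected welfare, and that $3/5$ is tight for this class. The guarantee covers mixed, correlated and Bayes-Nash equilibria. The constant $4/3$ already fails for Bayes-Nash equilibria with correlated types. We also determine the price of anarchy of the maxmin extension of the procedure to $n\ge3$ players. It is exactly $n-1+1/n$ for Bayesian coarse correlated equilibria. For pure equilibria under informed tie-breaking it is $9/7$ when $n=3$, and $\max_k nk/(k^2-k+n)\sim\sqrt n/2$ when $n\ge4$.

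## 1 Introduction

Brams and Taylor [4] designed *Adjusted Winner* to settle disputes over divisible goods, such as the assets in a divorce. Each of two parties spreads a fixed number of points over the goods, and the resulting allocation is envy-free, equitable and Pareto optimal for the declared values. The procedure maximizes the smaller of the two declared utilities. It therefore extends to any number of parties as the egalitarian rule of Pazner and Schmeidler [12]; see also [3].

A party can gain by misreporting. Aziz et al. [1] showed that the two-player game always has $\epsilon$-Nash equilibria. They also showed that with *informed* tie-breaking it has pure equilibria, which are envy-free and Pareto optimal and have price of anarchy $4/3$. Related games appear in bargaining theory. For a class of two-player bargaining solutions, Sobel [14] showed that constrained competitive allocations from equal incomes are equilibrium outcomes. Kıbrıs [11] showed that the equilibrium outcomes with linear reports are exactly the constrained competitive allocations, for two players and, under a further assumption on the true utilities, for any number.

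In these pure equilibria the players submit identical reports, which requires precise knowledge of the opponent. Aziz et al. ask what happens without such knowledge. To our knowledge, the only guarantee available beyond pure equilibria has been the factor $2$ that follows from proportionality. For more players, the welfare cost of fairness itself is well understood [2, 5, 6, 8], but that literature assumes truthful reports.

### 1.1 Contributions

Our main result is that the price of anarchy of Adjusted Winner is exactly $5/3$ for Bayesian coarse correlated equilibria (*coarse equilibria* for short), whatever the tie-breaking rule. The upper bound allows arbitrarily correlated valuations, extends to approximate equilibria, and also holds for the discrete variant. It follows the pattern of Roughgarden's smoothness arguments [13] and rests on a new inequality for maxmin values.

For Bayes-Nash equilibria we do not find the exact value. We show that with correlated types and informed tie-breaking it lies between $15/11$ and $5/3$, so it exceeds $4/3$.

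Next, for $n\ge3$ players we find the exact price of anarchy of both coarse and pure equilibria. The pure case uses a characterization of the kind found by Sobel and Kıbrıs, which we prove for additive valuations and arbitrary tie-breaking; the new part is the welfare bound. For $n\ge4$ this bound equals the known price of proportionality [5, 8]. Thus the *worst* pure equilibrium has the same worst-case guarantee as the *best* proportional allocation. Table 1 collects the bounds.

| Equilibria | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| pure Nash$^{(*)}$ | $4/3$ [1] | $9/7$ | $\max_{1\le k\le n}\frac{nk}{k^2-k+n}$ |
| Bayes-Nash$^{(*)}$ | $[15/11,\ 5/3]$ | $\le 7/3$ | $\le n-1+\frac1n$ |
| coarse, complete information | $\le5/3$ | $[2,\ 7/3]$ | $[n-1,\ n-1+\frac1n]$ |
| coarse | $5/3$ | $7/3$ | $n-1+\frac1n$ |

*Table 1: Price of anarchy with continuous reports. The lower bounds in rows marked $(*)$ use informed tie-breaking. All other bounds hold for every tie-breaking rule.*

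## 2 Background

There are $n\ge2$ players and a set $M=\{1,\dots,m\}$ of divisible items. Let $\Delta$ be the set of strictly positive vectors in $\mathbb R^m$ with sum $1$. Player $i$ has a *valuation* $v_i\in\Delta$ and submits a *report* $x_i\in\Delta$. This is the *continuous* variant, which we use unless stated otherwise. In the *discrete* variant, all entries of valuations and reports are multiples of some $1/P$. When $n=2$ we call the players Alice and Bob, with valuations $a,b$ and reports $x,y$.

We write $\mathbf 1$ for the all-ones vector, $e_j$ for a unit vector, and $x(S)=\sum_{j\in S}x_j$. A *bundle* is a vector in $[0,1]^m$. An *allocation* $W=(w_1,\dots,w_n)$ consists of bundles that sum to $\mathbf 1$, and player $i$ has utility $v_i\cdot w_i$. An allocation is *proportional* if all utilities are at least $1/n$, and *envy-free* if nobody prefers another player's bundle. It is *Pareto optimal* if no player can be made better off without another being made worse off.

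The *social welfare* $SW$ is the sum of the utilities. Its maximum is
$$OPT(\mathbf v)=\sum_{j\in M}\max_i v_{ij}.$$

### 2.1 The Adjusted Winner Procedure

Adjusted Winner sorts the items by decreasing ratio $x_j/y_j$. Alice receives an initial segment and Bob the rest, with the boundary placed so that their declared utilities agree. The result is a *maxmin allocation* [1, Theorem 3], that is, it attains the *level*
$$L(\mathbf x)=\max_W\min_i\ x_i\cdot w_i .$$
For general $n$, *the procedure* returns a maxmin allocation. Equal division shows that $L(\mathbf x)\ge1/n$.

A *tie-breaking rule* is any measurable choice among the maxmin allocations, possibly depending on the true valuations. Under *informed* tie-breaking, the players take turns in a fixed order, and each retains the remaining maxmin allocations that she truly likes best. For two players the final choice can be a vertex of the polytope of maxmin allocations. Such a vertex splits at most one item, so this is a way of implementing the informed rule of [1].

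### 2.2 Equilibria

Let $u_i(\mathbf x)$ be the true utility of player $i$ when the reports are $\mathbf x$. A profile is an *$\epsilon$-Nash equilibrium* if no player gains more than $\epsilon$ by changing her report, and a *pure Nash equilibrium* if this holds with $\epsilon=0$.

An *$\epsilon$-coarse equilibrium* is a joint distribution of $(\mathbf v,\mathbf x)$ such that for every player $i$ and every measurable $d:\Delta\to\Delta$,
$$\mathbb E[u_i(\mathbf x)]\ \ge\ \mathbb E[u_i(d(v_i),\mathbf x_{-i})]-\epsilon .$$
For $\epsilon=0$ we call it a *coarse equilibrium*. This is the Bayesian notion used in [7]; Fujii [10] compares it with narrower ones.

When $\mathbf v$ is deterministic, these are the usual coarse correlated equilibria, which include the mixed and correlated ones. In a *Bayes-Nash equilibrium*, types are drawn from a common prior, and each player best responds given her type. A type consists of a valuation and possibly a further signal. Every Bayes-Nash equilibrium induces a coarse equilibrium.

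The *price of anarchy* of a class of equilibria is the supremum of $\mathbb E[OPT]/\mathbb E[SW]$ over the class, with $n$ fixed and $m$ arbitrary.

## 3 Characterizations

We first describe maxmin allocations by prices, using standard duality.

**Lemma 1.** *Let $L=L(\mathbf x)$. There are positive weights $t_1,\dots,t_n$ with sum $1$ and prices $q\in\Delta$ such that $Lq_j=\max_i t_ix_{ij}$ for all $j$. In every maxmin allocation $W$, we have $x_i\cdot w_i=L$ and $q\cdot w_i=t_i$ for all $i$, and $t_ix_{ij}=Lq_j$ whenever $w_{ij}>0$. Moreover $t_i\le L$, and equality implies $x_i=q$.*

*Proof.* By the minimax theorem, $L$ is the minimum of $\sum_j\max_i t_ix_{ij}$ over probability vectors $t$. Take a minimizer and define $q$ by the stated formula, so that $q\in\Delta$. For a maxmin allocation,
$$L\le\sum_i t_i\,x_i\cdot w_i\le L\sum_i q\cdot w_i=L .$$
Equality in the second step gives $t_ix_{ij}=Lq_j$ whenever $w_{ij}>0$. No bundle is empty, so every $t_i$ is positive. Equality in the first step now gives $x_i\cdot w_i=L$, and hence $q\cdot w_i=t_i$. Summing $t_ix_{ij}\le Lq_j$ over $j$ proves the last claim. ∎

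We will use three consequences.

- **(P1)** If an allocation gives declared utility at least $L$ to all players other than $i$, then it gives $i$ at most $L$. Otherwise it would be a maxmin allocation with unequal utilities.
- **(P2)** A truthful player $i$ obtains exactly $L(v_i,\mathbf x_{-i})$, however ties are broken.
- **(P3)** If some allocation maximizes the declared welfare and equalizes the declared utilities, then $nL=OPT(\mathbf x)$. In that case every maxmin allocation gives each item only to players with the highest report for it.

The next inequality implies the known bound $(n+1)^2/(4n)$ on the price of maxmin fairness [2].

**Lemma 2.** *Every profile satisfies $1/L(\mathbf x)\le n+1-OPT(\mathbf x)$.*

*Proof.* By Lemma 1, $x_{ij}\le q_j+(1-t_i/L)x_{ij}$ and $1-t_i/L\ge0$. Hence $\max_i x_{ij}\le q_j+\sum_i(1-t_i/L)x_{ij}$. Sum over $j$. ∎

An allocation $W$ is *constrained competitive* at prices $q\in\Delta$ if each $w_i$ costs $1/n$ and maximizes $v_i\cdot z$ among the bundles $z\in[0,1]^m$ with $q\cdot z\le1/n$. The following is the form of the characterization of Kıbrıs [11] that we need.

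**Theorem 1.** *Under any tie-breaking rule, in a pure Nash equilibrium all players submit the same report $q$, and the outcome is constrained competitive at prices $q$.*

*Proof.* Let $W$ be the outcome, and take $L,t,q$ from Lemma 1. We consider deviations $x'=(1-\lambda)q+\lambda v_i$ of a player $i$, with $0<\lambda<1$. Let $L'$ be the new level and $w'$ her new bundle.

***Step 1: the reports coincide.*** Suppose that $t_i<L$, and choose $\lambda$ with $(1-\lambda)t_i+\lambda<L$. Since $q\ge(t_k/L)x_k$, the new bundle of each player $k\neq i$ costs at least $t_kL'/L$. With $\theta=L'/L$, this gives
$$q\cdot w'\le1-\theta(1-t_i).\tag{1}$$
If $\theta\ge1$, then $L'=x'\cdot w'\le(1-\lambda)t_i+\lambda<L$, a contradiction. So $\theta<1$.

Give $\theta w_k$ to each $k\ne i$, and $z=\mathbf 1-\theta(\mathbf 1-w_i)$ to $i$. The other players have declared utility $L'$, so $x'\cdot z\le x'\cdot w'$ by (P1). By (1), $q\cdot z\ge q\cdot w'$. It follows that $v_i\cdot w'\ge v_i\cdot z>v_i\cdot w_i$, contradicting equilibrium. Therefore $t_i=L=1/n$ and $x_i=q$ for every $i$.

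***Step 2: each bundle is optimal.*** It suffices to compare $w_i$ with bundles $z$ that cost exactly $1/n$. Let $B=q\cdot w'$. The others report $q$, so $(n-1)L'=1-B$. Since $1/n\le L'\le B+\lambda$, we get $1-(n-1)\lambda\le nB\le1$.

The bundle $nBz$ costs $B$, and an equal split of its complement gives every other player $L'$. By (P1), $x'\cdot(nBz)\le x'\cdot w'$. The two bundles have the same cost, so
$$v_i\cdot w_i\ge v_i\cdot w'\ge(1-(n-1)\lambda)\,v_i\cdot z .$$
Let $\lambda\to0$. ∎

## 4 Equilibrium Existence

By the theorem of Eisenberg and Gale [9], there are prices $q\in\Delta$ and an allocation in which each $w_i$ maximizes $v_i\cdot z$ over all $z\ge0$ with $q\cdot z\le1/n$. In particular, constrained competitive allocations exist. Throughout this section, $W^*$ is any such allocation, with prices $q$ and utilities $u_i^*$.

### 4.1 Arbitrary Tie-Breaking

Pure equilibria need not exist under lexicographic tie-breaking [1]. As in [1], we obtain approximate ones by perturbing a common report.

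**Theorem 2.** *For every $n$, every tie-breaking rule and every $\epsilon>0$, there is an $\epsilon$-Nash equilibrium in which each player $i$ has utility within $\epsilon$ of $u_i^*$.*

*Proof.* Let $x_i=(1-\delta)q+\delta v_i$, where $0<\delta<1/n$. Whatever $i$ reports, each other player has declared utility at least $1/n$, and so has a bundle costing at least $1/n-\delta$. The bundle of $i$ thus becomes affordable when divided by $1+n(n-1)\delta$. Hence her utility is at most $u_i^*+n^2\delta$.

Let $U=\sum_iu_i^*$. Consider the allocation with bundles $(1-n\delta)w_i^*+\beta_i\mathbf 1$, where
$$\beta_i=\delta+(1-n\delta)\,\delta\,(U/n-u_i^*)\ge0.$$
Its declared utilities under $\mathbf x$ are equal, and their sum is $1+(1-n\delta)\delta(U-1)$. The outcome at $\mathbf x$ has declared welfare $nL(\mathbf x)=1+\delta(SW-1)$, so $SW\ge U-n^2\delta$.

Together with the upper bounds for the other players, this gives each player $i$ at least $u_i^*-n^3\delta$. Take $2n^3\delta\le\epsilon$. ∎

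### 4.2 Informed Tie-Breaking

For exact equilibria we use the construction of [11, 14].

**Theorem 3.** *Under informed tie-breaking, $(q,\dots,q)$ is a pure Nash equilibrium with utilities $u_i^*$.*

*Proof.* At this profile, the maxmin allocations are those in which every bundle costs $1/n$. Among them $W^*$ is best for all players at once, so informed tie-breaking yields the utilities $u_i^*$. After a deviation by $i$, every other bundle still costs at least $1/n$. Her own bundle then costs at most $1/n$ and is worth at most $u_i^*$. ∎

## 5 Efficiency and Fairness of Equilibria

### 5.1 Pure Nash Equilibria

**Theorem 4.** *For every $n$ and every tie-breaking rule, all pure Nash equilibria are envy-free and Pareto optimal for the true valuations.*

*Proof.* By Theorem 1, each player can afford every other player's bundle, so there is no envy. Since valuations are positive, a bundle that she weakly prefers to her own costs at least $1/n$, and one that she strictly prefers costs more. A Pareto improvement would therefore cost more than $1$ in total. ∎

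Define $\sigma_2=3/2$, $\sigma_3=7/3$, and $\sigma_n=\min_{k\in\{1,\dots,n\}}(k-1+n/k)$ for $n\ge4$.

**Theorem 5.** *The price of anarchy of pure Nash equilibria is at most $n/\sigma_n$ under every tie-breaking rule, and equals $n/\sigma_n$ under informed tie-breaking.*

*Proof.* Write $\sigma=\sigma_n$. Take an equilibrium with prices $q$ and utilities $u_i$, and a welfare-maximizing partition $O_1,\dots,O_n$ of $M$. Let $\alpha_i=v_i(O_i)$ and $\pi_i=q(O_i)$. We claim that, with $1/0=\infty$,
$$nu_i-\sigma\alpha_i\ \ge\ \min\{\,1-\sigma\pi_i,\ \ n-\sigma,\ \ 1/\pi_i-\sigma\,\}.\tag{2}$$
If $\alpha_i\le\pi_i$, this follows from $u_i\ge1/n$. Otherwise write $\alpha_i=(1-\lambda)\pi_i+\lambda$ with $0<\lambda\le1$. If $\pi_i\ge1/n$, player $i$ can afford a fraction $1/(n\pi_i)$ of $O_i$. If $\pi_i<1/n$, she can afford $O_i$ and a fraction $(1/n-\pi_i)/(1-\pi_i)$ of the rest. In both cases $nu_i\ge1-\lambda+\lambda\min\{n,1/\pi_i\}$, which implies (2).

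Assign each player to a term that attains the minimum in (2). Let $f,l,k$ be the numbers assigned to the three terms, and let $\theta$ be the sum of $\pi_i$ over the third group. If $k>0$, the terms $1/\pi_i$ of that group sum to at least $k^2/\theta$. The $\pi_i$ of the first group sum to at most $1-\theta$. Hence $\Gamma=n\,SW-\sigma\,OPT$ satisfies
$$\Gamma\ge\varphi_k+f+l(n-\sigma)-(k+1)\sigma,\tag{3}$$
where $\varphi_k=\inf_{0<\theta\le1}(k^2/\theta+\sigma\theta)$. This infimum is $k^2+\sigma$ if $k^2\ge\sigma$, and $2k\sqrt\sigma$ otherwise. We show that $\Gamma\ge0$.

***Case 1:*** $n\ge4$. Here $3\le2\sqrt n-1\le\sigma\le1+n/2\le n-1$, so $f+l(n-\sigma)\ge n-k$. If $k^2\ge\sigma$, then $\Gamma\ge k^2-k+n-k\sigma\ge0$ by the definition of $\sigma$.

If $k^2<\sigma$, then $k+1\le n$, and the definition applied to $k+1$ gives $n\ge(k+1)(\sigma-k)$. Thus $\Gamma\ge k(2\sqrt\sigma-k-2)$. This is nonnegative for $k\le1$ because $\sigma\ge3$, and for $k\ge2$ because $\sqrt\sigma>k$.

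***Case 2:*** $n\in\{2,3\}$. If $f=0$, summing (2) gives $\Gamma\ge k^2-k\sigma+(n-k)(n-\sigma)$. This equals $(k-1)^2$ for $n=2$ and $(k-1)(k-2)$ for $n=3$.

If $f\ge1$, then $f+l(n-\sigma)\ge1+(n-1-k)(n-\sigma)$. For $n=2$ and $k=0,1$, inequality (3) gives the lower bounds $0$ and $\sqrt6-2$. For $n=3$ and $k=0,1,2$, it gives $0$, $2\sqrt{7/3}-3$ and $1/3$. All of these are nonnegative.

For tightness when $n\ge4$, we use the standard instance for the price of proportionality [6]. Let $k$ attain $\sigma_n$ and take $k$ items. Players $i\le k$ have valuation $(1-\gamma)e_i+\gamma\mathbf 1/k$, and the others have $\mathbf 1/k$. In a proportional allocation the latter hold $Y\ge(n-k)k/n$ units in total, so
$$SW\le k-Y+Y/k\le k\sigma/n.$$
This applies to the equilibrium of Theorem 3, while $OPT\ge(1-\gamma)k$. Let $\gamma\to0$.

For $n\in\{2,3\}$, take $n$ items and $q=(1-(n-1)\gamma,\gamma,\dots,\gamma)$. Let $v_1=q$, and $v_i=(1-\gamma)e_i+\gamma q$ for $i\ge2$. Give item $i$ to player $i$ for $i\ge2$, and divide item $1$ so that all bundles cost $1/n$. This allocation is constrained competitive, so Theorem 3 applies. As $\gamma\to0$, its welfare tends to $n-1+1/n=\sigma$, and $OPT$ tends to $n$. ∎

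### 5.2 Coarse Equilibria

Outside pure equilibria the reports need not coincide, and we no longer have common prices. Instead we bound what the players would obtain by telling the truth. The first lemma concerns one player at a time.

**Lemma 3.** *Let $a,y\in\Delta$, and let $z^1,z^2,z^3$ be bundles that sum to $\mathbf 1$. With $A_r=a\cdot z^r$ and $Y_r=y\cdot z^r$,*
$$6L(a,y)\ \ge\ 4A_1+3A_2+A_3+\tfrac43(Y_3-Y_1).$$

*Proof.* Apply Lemma 1 to $(a,y)$, with weights $t$ and $1-t$. The numbers $P_r=L(a,y)\,q\cdot z^r$ sum to $L(a,y)$, and they satisfy $A_r\le P_r/t$ and $Y_r\le P_r/(1-t)$.

Let $c=(4,3,1)$ and $d=(-\frac43,0,\frac43)$. Since $\sum_r A_r=\sum_r Y_r$, for any real $\kappa$ the right-hand side of the lemma equals
$$\sum_r\big[(c_r-\kappa)A_r+(d_r+\kappa)Y_r\big].$$
Put $\kappa=h-6t$, $\alpha_r=h-c_r$ and $\beta_r=6-h-d_r$, with $h$ chosen below. The sum is then at most $\sum_r f_rP_r$, where
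$$f_r=\Big(6-\frac{\alpha_r}{t}\Big)^++\Big(6-\frac{\beta_r}{1-t}\Big)^+ .$$
We need $f_r\le6$. For this it suffices that $\alpha_r,\beta_r\ge0$ and
$$g_r:=\frac{\alpha_r}{t}+\frac{\beta_r}{1-t}\ge6.$$
We use $\frac1t+\frac1{1-t}\ge4$ and the Cauchy-Schwarz bound $g_r\ge(\sqrt{\alpha_r}+\sqrt{\beta_r})^2$.

***Case 1:*** $t\le1/2$. Take $h=14/3$, so that $\alpha=(\frac23,\frac53,\frac{11}3)$ and $\beta=(\frac83,\frac43,0)$. Then
$$g_1\ge\Big(\sqrt{2/3}+\sqrt{8/3}\Big)^2=6,\qquad g_2\ge\frac1{3t}+\frac{16}3\ge6,\qquad g_3\ge\frac{22}3 .$$

***Case 2:*** $t>1/2$. Take $h=4$, so that $\alpha=(0,1,3)$ and $\beta=(\frac{10}3,2,\frac23)$. Then
$$g_1\ge\frac{20}3,\qquad g_2\ge4+\frac1{1-t}\ge6,\qquad g_3\ge\frac{11}3+2\sqrt2>6 .$$
This proves the lemma. ∎

When we apply Lemma 3 to both players, the ordering of the items by ratios makes the sum of the two correction terms nonnegative.

**Lemma 4.** *Let $SW$ be the true welfare of any maxmin allocation for the reports $(x,y)$. Then*
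$$6\big(L(a,y)+L(x,b)\big)\ \ge\ 3\,OPT(a,b)+SW .$$

*Proof.* Let $O=\{j:a_j\ge b_j\}$. Let $z^1$ and $z^2$ be the parts of $O$ that Alice and Bob receive, and let $z^3$ and $z^4$ be their respective parts of $M\setminus O$. Write $A_r,B_r,X_r,Y_r$ for the values of $z^r$ under $a,b,x,y$. Then
$$3\,OPT+SW=(4A_1+3A_2+A_3)+(4B_4+3B_3+B_2).$$
Apply Lemma 3 to $(a,y)$ with $(z^1,z^2,z^3+z^4)$, and to $(b,x)$ with $(z^4,z^3,z^1+z^2)$. Adding the results and dropping $A_4,B_1\ge0$, we see that it remains to prove
$$Y_1+X_4\le X_1+Y_4+X_2+Y_3.\tag{4}$$

Lemma 1 for the profile $(x,y)$ gives $t_1X_1\ge t_2Y_1$ and $t_2Y_4\ge t_1X_4$. Hence
$$X_1+Y_4\ge\Big(\frac{t_2}{t_1}+\frac{t_1}{t_2}\Big)\min\{Y_1,X_4\}\ge2\min\{Y_1,X_4\}.$$
The declared utilities are equal, so $X_2+X_4=Y_1+Y_3$. Therefore
$$X_2+Y_3\ge|X_2-Y_3|=|Y_1-X_4|.$$
The last two displays add up to (4). ∎

With more players, the truthful levels can be bounded without reference to the current outcome.

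**Lemma 5.** *If $n\ge3$, then all profiles $\mathbf v$ and $\mathbf x$ satisfy*
$$\sum_iL(v_i,\mathbf x_{-i})\ \ge\ \frac{OPT(\mathbf v)}{n-1+1/n}.$$

*Proof.* Let $O_1,\dots,O_n$ be a welfare-maximizing partition and let $V=OPT(\mathbf v)$. For every $i$,
$$OPT(v_i,\mathbf x_{-i})\ge v_i(O_i)+\sum_{j\notin O_i}\max_{k\ne i}x_{kj}.$$
Let $\mu_j\ge\mu_j'$ be the two highest reports for item $j$. This item appears in the last sum for $n-1$ players $i$. It contributes $\mu_j$ for all but at most one of them, and at least $\mu_j'$ for that one. Its total contribution is thus at least
$$(n-3)\mu_j+(\mu_j+\mu_j')\ge(n-2)x_{1j}+x_{2j}.$$
Summing over $j$ gives $\sum_iOPT(v_i,\mathbf x_{-i})\ge V+n-1$.

By Lemma 2, $\sum_i1/L(v_i,\mathbf x_{-i})\le n^2+1-V$. By Cauchy-Schwarz, the levels sum to at least $n^2/(n^2+1-V)$. Finally, $V(n^2+1-V)\le n(n^2+1-n)$, because $V\le n\le(n^2+1)/2$. ∎

We can now prove the main theorem.

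**Theorem 6.** *Under every tie-breaking rule, each $\epsilon$-coarse equilibrium of the continuous or discrete variant satisfies*
$$\mathbb E[SW]\ge\tfrac35\,\mathbb E[OPT]-\tfrac{12}5\epsilon\quad(n=2),\qquad\mathbb E[SW]\ge\frac{\mathbb E[OPT]}{n-1+1/n}-n\epsilon\quad(n\ge3).$$
*In the continuous variant, the price of anarchy of coarse equilibria is exactly $5/3$ for $n=2$ and exactly $n-1+1/n$ for $n\ge3$, under every tie-breaking rule.*

*Proof.* By (P2), the truthful deviations give
$$\mathbb E[SW]\ge\mathbb E\Big[\sum_iL(v_i,\mathbf x_{-i})\Big]-n\epsilon.$$
Lemmas 4 and 5 now yield the two inequalities.

For tightness, let $\ell=1/(n-1+1/n)$. Fix $r<1$, with $r>3/5$ if $n=2$ and $r>\ell$ if $n\ge3$. Let $m\to\infty$ and $\gamma=1/m$. Draw items $j_1,\dots,j_n$ independently and uniformly, and set
$$v_i=(1-\gamma)e_{j_i}+\gamma\mathbf 1/m,\qquad c=\frac1n\sum_ke_{j_k}.$$
If two of these items coincide, which has probability $o(1)$, everyone reports truthfully. Otherwise, with indices modulo $n$:

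- With probability $r$ the reports are *aligned*: $x_i=(1-\gamma)c+\gamma v_i$.
- With probability $1-r$ they are *shifted*: $x_i=(1-\gamma)c+\gamma v_{i+1}$ if $n\ge3$, and $x_i=v_{i+1}$ if $n=2$.

Giving each $j_k$ to its unique highest bidder and sharing the other items equally meets the condition of (P3). So player $i$ receives all of $j_i$ when the reports are aligned, and none of it when they are shifted. Her expected utility is $r+o(1)$, while $\mathbb E[OPT]=n-o(1)$.

Consider a deviation $x'=d(v_i)$ and let $\xi=\sum_{k\ne i}x'_{j_k}$. By independence, $\mathbb E[\xi]=(n-1)/m$. Suppose that the drawn items are distinct and that all other reports are at least $(1-\gamma)c$ coordinatewise. Then $OPT(x',\mathbf x_{-i})\ge2-1/n-\xi-\gamma$, so by Lemma 2 the new level satisfies $L'\ge\ell-\xi-\gamma$.

If $i$ receives a fraction $\omega$ of $j_i$, summing the declared utilities of the others gives
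$$(n-1)L'\le1-\omega/n+(n-1)\gamma .$$
Since $n(1-(n-1)\ell)=\ell$, it follows that $\omega\le\ell+n^2(\xi+2\gamma)$. Her utility is at most $\omega+\gamma$.

For $n\ge3$, the deviation therefore yields at most $\ell+o(1)$ in expectation. For $n=2$ we have $\ell=2/3$. In the shifted case her opponent reports $v_i$, so she obtains at most $1/2$. The deviation thus yields at most $\frac23r+\frac12(1-r)+o(1)$.

In both cases the limit is strictly below $r$, and the error terms do not depend on $d$. For large $m$ we have a coarse equilibrium, and its ratio tends to $1/r$. Let $r$ decrease to $3/5$ or to $\ell$. ∎

**Remark 1.** The valuations in this construction are independent, but each report is correlated with the other players' valuations. It does not establish tightness for Bayes-Nash equilibria.

For $n\ge3$, almost the same loss occurs under complete information.

**Theorem 7.** *For $n\ge3$ and every tie-breaking rule, the price of anarchy of coarse equilibria with deterministic valuations is at least $n-1$.*

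*Proof.* Fix $1/(n-1)<f<r<1$. The items form a grid with $n$ rows and $K$ columns, where $K\to\infty$. Let $\gamma=1/K$. The valuation $v_i$ spreads mass $1-\gamma$ uniformly over row $i$ and mass $\gamma$ uniformly over $M$, so that $v_{ij}\le1/K$.

Form a set $R$ by including each column independently with probability $f$. Let $c$ be uniform on $M\setminus R$, or on $M$ if $R=M$. With probability $r$ the reports are $x_i=(1-\gamma)c+\gamma v_i$, and otherwise they are $x_i=(1-\gamma)c+\gamma v_{i+1}$. By (P3), each row goes to its highest bidder. So each player has expected utility $r+o(1)$, while $OPT=n-o(1)$.

Fix a deviation $x'$ of player $i$. Put $h=K^{-1/2}$, $H=\{j:x'_j>h\}$ and $G=\{j:x'_j\le2h\}$. Since $|H|\le1/h$, we have $v_i(H)\le h$. Take the weights of Lemma 1 after the deviation, and let $p_l=\max_{k\ne i}t_kx_{kl}$. With $\eta=n/(K-1)<1$, every $j\notin R$ satisfies
$$p_l\le(1+\eta)p_j\ \text{ for all } l\in M,\qquad p_l\le\eta\,p_j\ \text{ for all } l\in R.$$

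Suppose that $i$ receives part of an item $j\notin R\cup H$. Then $p_j\le t_ix'_j\le t_ih$. Any item $l$ that she does not receive in full has $t_ix'_l\le p_l$. Such an item lies in $G$, and it has $x'_l\le\eta h$ if it lies in $R$. The new level therefore satisfies
$$L'\ge1-x'(G\setminus R)-nK\eta h=1-x'(G\setminus R)-o(1).$$
Summing the declared utilities of the others gives $L'\le1/(n-1)+\gamma$. Hence $x'(G\setminus R)\ge1-1/(n-1)-o(1)$.

But $x'(G\setminus R)$ is a sum of independent column terms, with mean at most $1-f$ and variance at most $2nh$. By Chebyshev's inequality, the supposed event has probability $o(1)$. The deviation thus yields at most $\mathbb E[v_i(R)]+h+o(1)=f+o(1)$, uniformly in $x'$.

For large $K$ we have a coarse equilibrium whose ratio tends to $1/r$. Let $f$ and $r$ decrease to $1/(n-1)$. ∎

### 5.3 Bayes-Nash Equilibria

Finally, we show that the bound $4/3$ does not extend to Bayes-Nash equilibria.

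**Theorem 8.** *With two players, two items, correlated types and informed tie-breaking, the price of anarchy of pure Bayes-Nash equilibria is at least $15/11$.*

*Proof.* Identify each vector in $\Delta$ with its first coordinate. If the reports differ and have sum $S$, the player with the higher report receives the bundle
$$\Big(\min\{1,\tfrac1S\},\ \max\{0,\tfrac{1-S}{2-S}\}\Big).$$
We use two facts:

1. Moving a report farther from the opponent's report, on the same side, shrinks one's bundle.
2. Against a report $y$, a player can only obtain bundles of $y$-value at most $1/2$.

Fix $\alpha\in(1/2,1)$. We list each type as a pair (valuation, prescribed report):
$$A_1=(\alpha,\tfrac12),\quad A_2=(\tfrac12,1-\alpha),\quad A_3=(\alpha,\alpha),$$
$$B_1=(1-\alpha,\tfrac12),\quad B_2=(\tfrac12,\alpha),\quad B_3=(1-\alpha,1-\alpha).$$
The prior is proportional to the weights in the following table.

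| Types | Weight of each pair | $SW$ | $OPT$ |
|---|---|---|---|
| $(A_1,B_1)$ | $1/(2\alpha)$ | $2\alpha$ | $2\alpha$ |
| $(A_1,B_2)$, $(A_2,B_1)$ | $1$ | $2/(2\alpha+1)$ | $\alpha+1/2$ |
| $(A_3,B_2)$, $(A_2,B_3)$ | $2\alpha$ | $3/2-1/(4\alpha)$ | $\alpha+1/2$ |

In the first and last rows the reports coincide. There, one allocation gives both players their best bundles allowed by fact 2, so informed tie-breaking yields these utilities.

By symmetry it is enough to check the types $A_1$, $B_2$ and $A_3$. Type $A_3$ always faces her own valuation and obtains $1/2$, which is optimal by fact 2.

For a report $s\in[1/2,\alpha]$, the weighted utility of $A_1$ is
$$g(s)=\frac1{2s+1}+\frac s{s+\alpha},$$
and that of $B_2$ is $2\alpha-1+g(s)$. We have
$$g(s)-g(\tfrac12)=\frac{(2\alpha-1)(s-\frac12)(s-\alpha)}{(2\alpha+1)(2s+1)(s+\alpha)}\le0,$$
so both endpoints maximize $g$ on this interval.

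Both types face only the reports $1/2$ and $\alpha$. A report outside the interval is no better than the nearer endpoint: use fact 2 against that endpoint and fact 1 against the other. The prescribed reports therefore form an equilibrium. Its ratio is
$$\frac{1+(2\alpha+1)^2}{6\alpha+4/(2\alpha+1)},$$
which tends to $15/11$ as $\alpha\to1$. ∎

**Remark 2.** At $(A_1,B_2)$ each player obtains $1/(2\alpha+1)<1/2$. So the realized outcome of a Bayes-Nash equilibrium can fail both envy-freeness and Pareto optimality.

## 6 Future Work

The price of anarchy is now known exactly for pure and for coarse equilibria, for every number of players. The classes in between remain open. For two players, the Bayes-Nash value under informed tie-breaking lies in $[15/11,5/3]$, and we do not know whether mixed Nash equilibria under complete information obey the bound $4/3$. For many players, it would be interesting to decide whether mixed equilibria lose a factor of order $\sqrt n$, like pure ones, or of order $n$, like coarse ones.
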